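# A First-Moment Analysis of Sample Complexity for Grid Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu (2025) showed that $O(\tilde C\ln(2\tilde C/\delta))$ uniform samples meet all $\tilde C$ cells of a grid with probability at least $1-\delta$, and gave a refined sample size in terms of an algebraic quantity $q_1$. We prove both assertions from a union bound and one difference of squares. The proof gives implied constant $1$ and failure probability $\delta/2$ for every $\tilde C\ge2$ and $\delta\in(0,1)$. It uses no variance, covariance, quadratic inequality or asymptotic expansion.

The union bound is the textbook coupon-collector argument. Our proof is simpler than the only proof of the complete statement known to us, but for the first assertion alone it coincides with the simplest known proof and does not improve on it.

## 1 Introduction

A Lipschitz inequality on a cube can be checked, up to a small error, at one point in each cell of a fine grid. If the test points are random, one needs to know how many will leave no cell empty.

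This question arises for the Deep Contractive Drift Calculator (DCDC) of Qu, Blanchet and Glynn (2024), where the function to be checked is a drift residual $g=KV-V+U$. One seeks a random set $\mathcal M\subset\mathcal X$ of $M$ points such that

$$
P\Big(\sup_{\mathcal X} g>\max_{\mathcal M} g+\varepsilon/2\Big)\le \delta/2. \tag{1}
$$

Their Theorem 5 takes $M$ proportional to $1/\delta$. Theorem 1 of Lyu (2025) reduces this dependence to $\ln(1/\delta)$. Its proof applies Chebyshev's inequality to the number of empty cells, bounds the variance through pairwise covariances, solves a quadratic inequality, and expands the smaller root $q_1$ as $\delta\to0$.

This note does three things.

- It proves all of Lyu's theorem without those four steps. The only addition to the classical union bound is an identity showing that $0<q_1<\delta/(2\tilde C)$.
- It shows that the Chebyshev estimate is weaker than the union bound throughout its range of validity.
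- It records a standard converse, which shows that the first-moment threshold exceeds the optimal sample size by at most $\delta\tilde C$.

Section 2 reviews earlier work and Section 3 states the results. Section 4 evaluates the thresholds in an example, and Sections 5 and 6 discuss their use and limitations. Appendix A proves the main theorem. Appendix B proves the supplementary statements, on which the main theorem does not depend.

## 2 Related Work

Grid coverage is the coupon collector problem, whose limit law is due to Erdős and Rényi (1961). The union bound for its upper tail appears in Motwani and Raghavan (1995, Section 3.6), Levin, Peres and Wilmer (2009, Proposition 2.4), and Doerr (2018, Theorem 9.2). This is the closest earlier work, and **the probabilistic step below is taken from it**. It remains the standard argument; see, for example, Carayol and Rotondo (2026, Lemma 5). Tail bounds of the same type follow from multiplicative drift (Kötzing, 2024), at the cost of a drift theorem. We know of no treatment of the $q_1$ threshold other than Lyu's.

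The supplementary statements also use known methods. The converse is the second-moment method of Chung and Erdős (1952), with the correlation inequality used by Lyu. The observation that a fixed function needs a sample only near its maximizer comes from the analysis of pure random search; see Malherbe and Vayatis (2017).

## 3 Preliminaries and Main Results

### 3.1 Mathematical Foundations and Core Assumptions

Partition $\mathcal X=[0,1]^d$ into $\tilde C=k^d$ subcubes of side $1/k$, assigning each boundary point to one adjacent subcube. Let $\mathcal M$ consist of $M\ge1$ independent uniform points, and let $Z$ count the subcubes containing none of them. Full coverage is the event $Z=0$. One sample suffices when $\tilde C=1$, so we assume $\tilde C\ge2$.

By independence, a given subcube is empty with probability

$$
q=(1-1/\tilde C)^M.
$$

Lipschitz continuity serves only to choose the grid. For a Lipschitz constant $\tilde L$ and a tolerance $\varepsilon$, one takes $k=\lceil 2\tilde L\sqrt d/\varepsilon\rceil$. The coverage theorem holds for every grid.

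### 3.2 Main Theorems and Corollaries

The following is Theorem 1 of Lyu (2025), with explicit constants and with the failure probability $\delta/2$ used in its original proof.

**Theorem 1 (Coverage with logarithmic dependence on $\delta$).** *For $\delta\in(0,1)$, put*

$$
q_1=\frac{2\tilde C(1+\delta)-\sqrt{4\tilde C^2+8\tilde C\delta(\tilde C-1)}}{2(2\tilde C+\delta\tilde C^2)}.
$$

*Then $q_1>0$, and $P(Z\ge1)\le\delta/2$ whenever $M$ is at least one of the two numbers*

$$
M_1=\tilde C\ln\frac{2\tilde C}{\delta},
\qquad
M_2=\frac{\ln q_1}{\ln(1-1/\tilde C)}.
$$

The proof shows that each threshold forces $q\le\delta/(2\tilde C)$. That condition is equivalent to $M\ge M_0$, where

$$
M_0=\frac{\ln(2\tilde C/\delta)}{-\ln(1-1/\tilde C)}.
$$

**Proposition 2 (Comparison and sharpness).** *Let $M_*$ be the least $M$ for which $P(Z\ge1)\le\delta/2$. Then*

$$
M_0<M_1,\qquad M_0<M_2<\tilde C\ln\frac{4\tilde C}{\delta},
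\qquad M_0-\delta\tilde C\le M_*\le\lceil M_0\rceil.
$$

In particular, $M_2=O(\tilde C\ln(2\tilde C/\delta))$ uniformly in both parameters.

**Corollary 3 (Verification).** *Let $k=\lceil 2\tilde L\sqrt d/\varepsilon\rceil$ and $M\ge M_0$. With probability at least $1-\delta/2$, every $\tilde L$-Lipschitz function $g$ on $\mathcal X$ satisfies*

$$
\sup_{\mathcal X}g\le\max_{\mathcal M}g+\varepsilon/2.
$$

*For a single such function fixed before sampling, (1) holds as soon as $M\ge\tilde C\ln(2/\delta)$.*

**Why the variance can be dropped.** Lyu's proof assumes $\mathbb E Z=\tilde Cq<1$ and bounds the failure probability by the left side of

$$
\frac{\tilde Cq(1-q)}{(1-\tilde Cq)^2}>\tilde Cq.
$$

The inequality holds because $(1-\tilde Cq)^2<1-\tilde Cq<1-q$. Its right side is the union bound, so the variance calculation always gives the weaker estimate.

## 4 Numerical Studies

We evaluate the formulas at Lyu's benchmark parameters $d=2$, $\tilde L=1$ and $\varepsilon=\delta=0.1$. The grid of Section 3.1 then has $k=29$ and $\tilde C=841$. The entries are rounded up, and no simulation is involved.

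| Quantity | Samples |
|---|---:|
| Necessary, by (4) in Appendix B | 8136 |
| First-moment threshold $M_0$ | 8179 |
| Logarithmic threshold $M_1$ | 8184 |
| Chebyshev threshold $M_2$ | 8257 |

## 5 Broader Impact

The explicit constants allow the bounds to be used directly as sampling budgets. They require independent uniform samples. The smaller budget in Corollary 3 also requires that the function was not fitted to the verification sample.

## 6 Conclusion and Future Work

Both assertions of Lyu's theorem follow from the classical union bound once $q_1$ is rationalized. This shortens the original proof and gives a smaller sufficient threshold. We have not found an argument simpler than the union bound itself, and the theorem is best viewed as a corollary of that classical estimate.

Proposition 2 shows that stronger concentration inequalities can save at most $\delta\tilde C+1$ samples over $\lceil M_0\rceil$. Larger savings require a different sampling scheme or a weaker goal than full coverage.

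## A Appendix: Proof of Theorem 1

Each of the $\tilde C$ subcubes is empty with probability $q=(1-1/\tilde C)^M$, so

$$
P(Z\ge1)\le\tilde Cq. \tag{2}
$$

It therefore suffices to show that $q\le\delta/(2\tilde C)$.

If $M\ge M_1$, then $q\le e^{-M/\tilde C}\le\delta/(2\tilde C)$.

For the other threshold, put $s=\sqrt{1+2\delta(1-1/\tilde C)}\ge1$. Cancel $2\tilde C$ in the definition of $q_1$ and use $(1+\delta)^2-s^2=\delta(2+\delta\tilde C)/\tilde C$ to obtain

$$
q_1=\frac{1+\delta-s}{2+\delta\tilde C}
=\frac{\delta}{\tilde C(1+\delta+s)}
\in\Big(0,\frac{\delta}{2\tilde C}\Big). \tag{3}
$$

The condition $M\ge M_2$ says exactly that $q\le q_1$, which completes the proof. $\square$

## B Appendix: Proofs of the Supplementary Statements

### B.1 Proof of Proposition 2

Write $a=-\ln(1-1/\tilde C)$. Since $a>1/\tilde C$, we have $M_0<M_1$. Since $1\le s<1+\delta<2$, identity (3) gives

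$$
2\tilde C/\delta<1/q_1<4\tilde C/\delta.
$$

Taking logarithms and dividing by $a$ proves both bounds on $M_2$. Inequality (2) gives $M_*\le\lceil M_0\rceil$.

For the lower bound, let $\lambda=\mathbb EZ=\tilde Ce^{-aM}>0$. Two given subcubes are both empty with probability $(1-2/\tilde C)^M\le q^2$, so $\mathbb EZ^2\le\lambda+\lambda^2$. By Cauchy–Schwarz,

$$
P(Z\ge1)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\lambda}{1+\lambda}.
$$

At $M=M_*$ this forces $\lambda\le\delta/(2-\delta)$. Hence

$$
M_*\ge\frac1a\ln\frac{(2-\delta)\tilde C}{\delta}
=M_0-\frac1a\ln\Big(1+\frac{\delta}{2-\delta}\Big). \tag{4}
$$

The subtracted term is at most $\tilde C\delta/(2-\delta)\le\delta\tilde C$. $\square$

### B.2 Proof of Corollary 3

Each subcube has diameter $\sqrt d/k\le\varepsilon/(2\tilde L)$. An $\tilde L$-Lipschitz function $g$ attains its maximum on $\mathcal X$, and any sample in the subcube containing a maximizer has value at least $\sup_{\mathcal X}g-\varepsilon/2$.

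On the event $Z=0$, such a sample exists for every $g$, so (2) proves the first claim. For a fixed $g$, only one fixed subcube must be hit. It is missed with probability $q\le e^{-M/\tilde C}$, which is at most $\delta/2$ when $M\ge\tilde C\ln(2/\delta)$. $\square$
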